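# Differential Inclusions for Linearized ADMM with Varying Parameters: The Loss of the Dimension-Free O(1/t) Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Zhou, Li and Sun (2019) model linearized ADMM by a subgradient flow whose metric depends on the relaxation parameter, and prove a dimension-free $O(1/t)$ rate. We show that this rate does not extend to varying parameters. If the constraint matrix may have two distinct singular values, then alternating between any two distinct relaxation parameters in $(0,2)$ lowers the worst-case exponent below $1$. The dimension and the number of switches need only be logarithmic in the horizon. A polynomial loss also occurs for the algorithm itself.

For arbitrary varying metrics with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, we determine the worst case over all dimensions, given the initial gap and distance, within a factor of $30$. Its exponent is $2\sqrt\kappa/(1+\kappa)$, and weighted $\ell_1$ norms attain it. The same exponent is exact for gradient descent on $L$-smooth convex functions with preconditioners between $I/(\kappa L)$ and $I/L$. For a nonincreasing tolerance $\kappa(t)$, the flow keeps a dimension-free $O(1/t)$ rate if and only if $\int_1^\infty(\kappa(t)-1)^2\,dt/t<\infty$.

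## 1. Introduction

Let $f$ and $g$ be convex and possibly nonsmooth, and consider the problem

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+g(Ax).\tag{1}$$

Linearized ADMM with penalty $\rho$, proximal parameter $c\rho$ and relaxation parameters $\alpha_k\in(0,2)$ performs the updates

$$\begin{aligned}
x_{k+1}&=\arg\min_x\ f(x)+\tfrac{c\rho}{2}\big\|x-x_k+\tfrac1cA^\top(Ax_k-z_k+u_k)\big\|^2,\\
z_{k+1}&=\arg\min_z\ g(z)+\tfrac\rho2\big\|\alpha_kAx_{k+1}+(1-\alpha_k)z_k-z+u_k\big\|^2,\\
u_{k+1}&=u_k+\alpha_kAx_{k+1}+(1-\alpha_k)z_k-z_{k+1}.
\end{aligned}\tag{2}$$

For $\alpha_k\equiv\alpha$, Yuan et al. (2019, Theorem 5) let $\rho\to\infty$ with $t=k/\rho$ and obtain

$$0\in\partial F(X(t))+M_\alpha\dot X(t),\qquad M_\alpha:=cI+\frac{1-\alpha}{\alpha}A^\top A.\tag{3}$$

Their Theorem 8 shows that $X$ is bounded and that

$$F(X(t))-F^*\le\frac{\|M_\alpha\|\,\|x_0-x^*\|^2}{2t}.\tag{4}$$

One might expect such a bound to survive when $\alpha$ varies in a small interval. Without linearization, generalized ADMM tolerates any relaxation sequence in a compact subset of $(0,2)$ (Eckstein & Bertsekas, 1992). Its limiting metric is $A^\top A/\alpha$ (Yuan et al., 2019, Theorem 9), so varying $\alpha$ only reparametrizes time.

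In (3), however, $\alpha$ also changes the shape of the metric. We measure the cost of this effect by studying

$$0\in\partial F(X(t))+M(t)\dot X(t),\qquad X(0)=x_0.\tag{5}$$

### 1.1. Contributions

All worst cases below are taken over all dimensions.

1. We determine the worst-case rate of (5) for uniformly bounded metrics, up to absolute constants (Theorem 3).
2. We find exactly which nonincreasing tolerances on the metric preserve the $O(1/t)$ rate (Theorem 5).
3. We show that two values of $\alpha$ already cause a loss in the exponent of the same order as arbitrary metrics do (Theorem 7). A polynomial loss persists for the iteration (2) (Theorem 8).
4. We determine the worst-case rate of preconditioned gradient descent with steps at most $1/L$ (Theorem 9). In particular, with relative gradient errors of size $\epsilon$ and step size $1/((1+\epsilon)L)$, the rate is $\Theta(N^{-\sqrt{1-\epsilon^2}})$ (Corollary 10).

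### 1.2. Related Work

**ADMM and its limits.** França et al. (2018a,b) and Yuan et al. (2019) derive continuous limits for constant relaxation. Fang et al. (2015) prove $O(1/k)$ rates for (2), also with constant relaxation. Banert et al. (2021) allow variable proximal matrices under monotonicity conditions.

**Variable metrics.** The $O(1/k)$ guarantees we know use one of two hypotheses.

- The metrics satisfy a monotonicity or summability condition, which makes the iterates quasi-Fejér monotone (Combettes & Vũ, 2013; Bonettini & Prato, 2015; Salzo, 2017). Recent learned metrics are still designed around sufficient conditions for convergence (Suzuki & Ono, 2026).
- The radius of the initial sublevel set replaces the initial distance (e.g., Lee & Wright, 2019). This radius can be arbitrarily larger.

We know of no earlier sharp rate when both hypotheses are dropped. Vansover-Hager et al. (2026) show that a well-conditioned non-Euclidean geometry can amplify perturbations exponentially, which is a statement about stability rather than rates. For relative gradient errors, de Klerk et al. (2020) treat strongly convex functions, and Vernimmen & Glineur (2025) bound the gradient norm in the convex case.

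**Techniques.** Our energy functional is a reweighting of the one behind (4). It is allowed to grow polynomially, as in the proof of Theorem 14 of Yuan et al. (2019). Realizing a prescribed trajectory by a maximum of linear functions is standard convex interpolation (Taylor et al., 2017). Subgradient flows that keep entering new coordinates go back to Baillon (1978). Exponents that deteriorate with a tolerance parameter also occur for weak greedy algorithms (Livshitz & Temlyakov, 2003).

**Notation.** For $\kappa\ge1$, let $\mathcal M_\kappa$ be the set of symmetric operators with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and put

$$K=\sqrt\kappa,\qquad \eta=\eta(\kappa)=\frac{(K-1)^2}{2K},\qquad \beta=\frac1{1+\eta}=\frac{2\sqrt\kappa}{1+\kappa}.\tag{6}$$

Sections 2–4 state the results. The proofs are in the appendices.

## 2. Convergence Rates under a Varying Metric

**Assumption 1.** The function $F$ is proper, closed and convex, with a minimizer $x^*$ and minimum value $F^*$, and $F(x_0)<\infty$. The metric $M(\cdot)$ is measurable. A solution of (5) is a curve in $H^1_{\rm loc}([0,\infty))$ that satisfies the inclusion almost everywhere.

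**Definition 2.** Let $W_\kappa(T;\Delta,R)$ be the supremum of $F(X(T))-F^*$ over all finite dimensions and all solutions of (5) under Assumption 1 with

$$M(t)\in\mathcal M_\kappa\ \text{ for all }t,\qquad F(x_0)-F^*\le\Delta,\qquad\|x_0-x^*\|\le R.$$

**Theorem 3.** For all $\kappa>1$ and $T,\Delta,R>0$,

$$\frac{\Delta}{20}\Big(1+\frac{T\Delta}{R^2}\Big)^{-\beta}\ \le\ W_\kappa(T;\Delta,R)\ \le\ \frac{3\Delta}{2}\Big(1+\frac{T\Delta}{R^2}\Big)^{-\beta}.$$

The lower bound is realized by a weighted $\ell_1$ norm and a piecewise constant metric, in dimension at most $\lceil4T\Delta/R^2\rceil$. The upper bound also holds in Hilbert spaces.

The lower bound tends to infinity with $\Delta$. So for $\kappa>1$, in contrast with (4), no bound at all depends only on $\kappa$, $R$ and $T$.

In infinite dimension, one instance attains the exponent at all times.

**Example 4.** Let $\kappa>1$ and let $F$ be the $L^1$ norm on the Hilbert space $L^2(0,1)$. With $s=1+t$, put

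$$X(t)(y)=\frac{s^{1-\beta}}{\beta}\Big(y^{-\beta/(1+\beta)}-s^\beta\Big)_+.$$

Then $X$ solves (5) for a continuous metric $M(t)\in\mathcal M_\kappa$, and

$$F(X(t))=(1+t)^{-\beta},\qquad\|X(t)\|^2=\frac2{1-\beta}(1+t)^{1-\beta}.$$

For $M=I$, the flow of the $L^1$ norm is soft thresholding. The varying metric adds a slow dilation, which enlarges the surviving coordinates enough to carry the trajectory to infinity.

The next result says how fast the metric must settle in order to prevent the loss.

**Theorem 5.** Let $\kappa:[0,\infty)\to[1,\infty)$ be nonincreasing. Consider, in all finite dimensions, all solutions of (5) under Assumption 1 with $M(t)\in\mathcal M_{\kappa(t)}$ and $F(x_0)-F^*+\frac12\|x_0-x^*\|^2\le1$. Then $t\,(F(X(t))-F^*)$ is bounded uniformly over these solutions and all $t\ge0$ if and only if

$$\int_1^\infty\frac{(\kappa(t)-1)^2}{t}\,dt<\infty.$$

For example, $\kappa(t)=1+(\log(e+t))^{-a}$ preserves the rate exactly when $a>1/2$. Neither integrability of $\kappa(t)-1$ nor bounded variation of $M$ is needed.

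## 3. Linearized ADMM with a Varying Relaxation Parameter

The metrics in Section 2 may rotate freely, whereas the matrices $M_\alpha$ commute and depend on one scalar. The loss occurs nonetheless.

**Assumption 6.** The parameters satisfy $0<\underline\sigma<\overline\sigma$, $c>\overline\sigma^2$ and $0<\alpha_-<\alpha_+<2$. The spectrum of $A^\top A$ lies in $[\underline\sigma^2,\overline\sigma^2]$.

In this section and in Appendix C, constants depend only on these five parameters. Define

$$y(\sigma)=\left(\frac{c+(1/\alpha_--1)\sigma^2}{c+(1/\alpha_+-1)\sigma^2}\right)^{1/2},\qquad\kappa=\frac{y(\overline\sigma)}{y(\underline\sigma)}.\tag{7}$$

The function $y$ is strictly increasing, so $\kappa>1$. Let $\eta$ be given by (6).

**Theorem 7.** Let Assumptions 1 and 6 hold, and consider (5) with $M(t)=M_{\alpha(t)}$.

(i) For every measurable $\alpha(t)\in[\alpha_-,\alpha_+]$, every solution with $F(x_0)-F^*\le\Delta$ and $\|x_0-x^*\|\le R$ satisfies

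$$F(X(t))-F^*\le C\Delta\,(1+t\Delta/R^2)^{-1/(1+\eta)}.$$

(ii) On $\ell^2$ there are a Lipschitz convex $F$, a diagonal $A$, a point $x_0$ and a piecewise constant schedule $\alpha(t)\in\{\alpha_-,\alpha_+\}$ whose unique solution satisfies

$$F(X(t))-F^*\asymp(1+t)^{-1/(1+\eta')}\quad\text{for some }\eta'\ge\eta/50.$$

This solution is unbounded.

(iii) For every $T\ge2$, the same values $F(X(t))-F^*$ on $[0,T]$, with the same initial distance, occur for a polyhedral $F$ in dimension $O(\log T)$ with $O(\log T)$ switches.

Thus the best dimension-free exponent lies between $1/(1+\eta)$ and $1/(1+\eta/50)$. As $\alpha_\pm$ approach a common value in $(0,2)$, it falls short of $1$ by $\Theta((\alpha_+-\alpha_-)^2)$. For large $\kappa$ it is $\Theta(\kappa^{-1/2})$. Large values of $\kappa$ do occur: if $\alpha_+=1$ and $\alpha_-\to0$, then $\kappa\to\overline\sigma/\underline\sigma$.

We next pass from the inclusion to the algorithm.

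**Theorem 8.** Under Assumption 6, consider (2) with $g=0$, $z_0=Ax_0$ and $u_0=0$.

(i) If $\alpha_k\equiv\alpha\in(0,2)$, then for every proper closed convex $f$ with a minimizer,

$$\min_{k\le N}F(x_k)-F^*\le\frac{\rho\,\|M_\alpha\|\,\|x_0-x^*\|^2}{2N}.$$

(ii) There are $\gamma,c_0>0$ with the following property. For every sufficiently large $N$, there are a polyhedral $f$ in dimension $O(\log N)$, a matrix $A$, a penalty $\rho$, a point $x_0$, and a sequence $\alpha_k\in\{\alpha_-,\alpha_+\}$ with $O(\log N)$ switches, such that $0<F(x_0)-F^*\le\rho\|x_0-x^*\|^2$ and

$$\min_{k\le N}F(x_k)-F^*\ge c_0\,\frac{\rho\,\|x_0-x^*\|^2}{N^{1-\gamma}}.$$

## 4. Preconditioned Gradient Descent

Gradient-based ADMM with $g=0$, $\alpha=1$ and a matrix in place of its proximal parameter reduces to

$$x_{k+1}=x_k-P_k\nabla F(x_k).\tag{8}$$

For this iteration, the exponent of the inclusion is exact.

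**Theorem 9.** Let $\kappa>1$, $N\ge1$ and $L,R>0$. Consider all dimensions, all $L$-smooth convex $F$ with a minimizer satisfying $\|x_0-x^*\|\le R$, and all symmetric $P_k$ with $\frac1{\kappa L}I\preceq P_k\preceq\frac1LI$. Over this class,

$$\frac{LR^2}{45\,(N+1)^\beta}\ \le\ \sup\,\big(F(x_N)-F^*\big)\ \le\ \frac{6\,LR^2}{(N+1)^\beta}.$$

The lower bound is realized by a separable Huber function in dimension at most $N$.

**Corollary 10.** Let $0<\epsilon<1$. Over the same functions, consider $x_{k+1}=x_k-\tilde p_k/((1+\epsilon)L)$, where $\|\tilde p_k-\nabla F(x_k)\|\le\epsilon\|\nabla F(x_k)\|$. The worst-case value of $F(x_N)-F^*$ is $\Theta\big(LR^2N^{-\sqrt{1-\epsilon^2}}\big)$, with absolute constants.

## 5. Conclusion

The dimension-free rate (4) does not tolerate persistent variation of the relaxation parameter, however small. For general bounded metrics, the exponent that replaces $1$ is $2\sqrt\kappa/(1+\kappa)$.

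For the family $M_\alpha$, we determine the quantity $\eta'$ in the exponent only within a factor of $50$, and we do not claim that $\gamma$ in Theorem 8 is optimal. Our finite-dimensional examples grow with the horizon, so they make no assertion about asymptotics in a fixed finite dimension.

## A. Preliminaries of Variable Metric Inclusions

We use two facts from Brezis (1973, Chapter III).

**Chain rule.** Suppose $X\in H^1_{\rm loc}$, $p\in L^2_{\rm loc}$ and $p(t)\in\partial F(X(t))$ a.e. Then $F\circ X$ is locally absolutely continuous, with derivative $\langle p,\dot X\rangle$. In particular, $F$ is nonincreasing along (5).

**Well-posedness.** For a constant positive definite metric and $F(x_0)<\infty$, (5) has a unique solution. The same then holds for a metric with locally finitely many switches.

The first lemma is a form of the classical Kantorovich inequality, together with its converse.

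**Lemma 11.** There is an $M\in\mathcal M_\kappa$ with $p=Mv$ if and only if

$$\|v-p\|^2\le2\eta\,\langle v,p\rangle.\tag{9}$$

*Proof.* If $M\in\mathcal M_\kappa$, then $(KI-M)(M-K^{-1}I)\succeq0$. Testing on $v$ and using $K+K^{-1}=2+2\eta$ gives (9).

Conversely, put $m=1+\eta$. Then (9) reads $\|p-mv\|^2\le(m^2-1)\|v\|^2$. Hence $p-mv=aSv$, where $0\le a\le\sqrt{m^2-1}$ and $S$ is a reflection or the identity. Since $m\pm\sqrt{m^2-1}=K^{\pm1}$, the operator $M=mI+aS$ belongs to $\mathcal M_\kappa$. ∎

**Lemma 12.** Suppose $p_k\in\partial F(x_k)\cap\partial F(x_{k+1})$ and $M_k(x_k-x_{k+1})=h_kp_k$ with $h_k>0$. Let $X$ traverse each segment $[x_k,x_{k+1}]$ at constant speed in time $h_k$. Then $X$ solves (5), with metric $M_k$ during that time.

*Proof.* The function $F-\langle p_k,\cdot\rangle$ is minimized at both endpoints, hence on the whole segment. So $p_k=-M_k\dot X$ is a subgradient along the segment. ∎

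From now on we normalize $x^*=0$ and $F^*=0$.

## B. Proofs of the Theorems Related to General Metrics

Sections B.1 and B.2 give an energy estimate and a matching construction. Sections B.3–B.5 apply them.

### B.1. The Energy Estimate

Let $M(t)\in\mathcal M_{\kappa(t)}$ and write $\eta(t)=\eta(\kappa(t))$. Choose $w(0)>0$, let $\dot w=1+\eta(t)$, and define

$$\mathcal E(t)=w(t)F(X(t))+\tfrac12\|X(t)\|^2.$$

Put $v=-\dot X$ and $p=Mv\in\partial F(X)$. By the chain rule,

$$\dot{\mathcal E}=(1+\eta)F(X)-w\langle v,p\rangle-\langle X,p\rangle+\langle X,p-v\rangle.$$

Convexity gives $\langle X,p\rangle\ge F(X)$. By (9),

$$\langle X,p-v\rangle\le\|X\|\sqrt{2\eta\langle v,p\rangle}\le w\langle v,p\rangle+\frac{\eta}{2w}\|X\|^2.$$

Therefore, almost everywhere,

$$\dot{\mathcal E}\le\frac{\eta}{w}\,\mathcal E.\tag{10}$$

### B.2. Extremal Sequences

**Lemma 13.** Let $\kappa_0\ge\dots\ge\kappa_n>1$, $\eta_k=\eta(\kappa_k)$, $w_0\ge1$ and $V_0=1$. Define

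$$a_k=\frac{\eta_k}{w_k},\qquad w_{k+1}=w_k+1+\eta_k,\qquad w_{k+1}V_{k+1}=\Big(w_k+\eta_k-\frac{a_k}2\Big)V_k,$$

and put $\theta=1-\kappa_n^{-1/2}$. There are a weighted $\ell_1$ norm $F$ on $\mathbb R^{n+1}$ and vectors $x_k,p_k$ for $0\le k\le n$ with the following properties, where $F_k=F(x_k)$.

(a) $\|p_k\|^2=a_kV_k$ and $\|x_k\|^2=2w_k(V_k-F_k)$.

(b) $F_n=\theta V_n$, and $(1+a_k)F_k=F_{k+1}+a_kV_k$ for $k<n$. Both $x_n$ and $p_n$ are positive multiples of the last basis vector, and $p_n\in\partial F(x_n)$.

(c) For $k<n$, there is $M_k\in\mathcal M_{\kappa_k}$ with $p_k=M_k(x_k-x_{k+1})\in\partial F(x_k)\cap\partial F(x_{k+1})$.

*Proof.* The sequence $V_k$ is positive and decreasing. Hence so is $G_k:=a_kV_k$. Put $G_{n+1}=0$ and $\gamma_j=\sqrt{G_j-G_{j+1}}$. With basis vectors $e_0,\dots,e_n$, define

$$F(x)=\sum_{j=0}^n\gamma_j|\langle e_j,x\rangle|,\qquad p_k=\sum_{j\ge k}\gamma_je_j.$$

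Then $\|p_k\|^2=G_k$. Let $C_k$ be the cone generated by $e_k,\dots,e_n$. For $x\in C_k$ we have $F(x)=\langle p_k,x\rangle$ and $p_k\in\partial F(x)$.

Define the points backward:

$$x_n=\frac{\theta V_n}{G_n}p_n,\qquad x_k=\frac{x_{k+1}+p_k}{1+a_k}.$$

Then $x_k\in C_k$, and pairing with $p_k$ gives (b).

We prove the second identity in (a) by backward induction. Since $\theta^2=2\eta_n(1-\theta)$,

$$\|x_n\|^2=\theta^2w_nV_n/\eta_n=2w_n(V_n-F_n).$$

If the identity holds at $k+1$, then

$$\begin{aligned}
\|x_{k+1}+p_k\|^2&=2w_{k+1}(V_{k+1}-F_{k+1})+2F_{k+1}+a_kV_k\\
&=2w_k(1+a_k)(V_k-F_{k+1}).
\end{aligned}$$

By (b), $V_k-F_{k+1}=(1+a_k)(V_k-F_k)$. Dividing by $(1+a_k)^2$ gives the identity at $k$.

For (c), let $v_k=x_k-x_{k+1}=p_k-a_kx_k$. By (a),

$$\langle v_k,p_k\rangle=a_k(V_k-F_k),\qquad\|v_k-p_k\|^2=a_k^2\|x_k\|^2=2\eta_ka_k(V_k-F_k).$$

So (9) holds with equality. Apply Lemma 11 on $\operatorname{span}\{e_k,\dots,e_n\}$, and extend the resulting matrix by

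$$M_ke_j=\kappa_k^{-1/2}e_j\qquad(j<k).\tag{11}$$

Finally, $x_k$ and $x_{k+1}$ both lie in $C_k$, so $p_k$ is a subgradient at both. ∎

**Lemma 14.** Let $\kappa>1$, $s\ge1$ and $N\ge1$. There are a weighted $\ell_1$ norm $F$ in dimension at most $N$, points $x_0,\dots,x_N$, and matrices $M_0,\dots,M_{N-1}\in\mathcal M_\kappa$ with the following properties.

(a) $p_k:=M_k(x_k-x_{k+1})\in\partial F(x_k)\cap\partial F(x_{k+1})$.

(b) $M_k^{-1}(p_{k-1}-p_k)=K(p_{k-1}-p_k)$, where $p_{-1}:=p_0$.

(c) $F(x_0)\le1$, $\|x_0\|^2\le4s$, $\|p_0\|^2\le1/s$, and $F(x_N)\ge\frac15(1+N/s)^{-\beta}$.

*Proof.* Put $\theta=1-1/K$, so that $1-\beta=(K-1)^2/(K^2+1)\le\theta^2$.

*Case $\theta N<s$.* In dimension one, take $F(x)=p|x|$ with $p=\sqrt s/(2s+N)$. Let $M_k=1$ and $x_k=2\sqrt s-kp$. Everything except the last bound in (c) is immediate. For that bound,

$$F(x_N)=\frac{s(4s+N)}{(2s+N)^2}\ge\frac1{1+N/s},$$

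and $(1+N/s)^{1-\beta}\le(1+1/\theta)^{\theta^2}\le1+\theta\le2$.

*Case $\theta N\ge s$.* Apply Lemma 13 with $\kappa_k=\kappa$, $n=\lfloor\theta N\rfloor<N$ and $w_k=(k+s+1)/\beta$. Since $w_k(1+a_k/2)\le w_{k+1}$,

$$\frac{V_{k+1}}{V_k}=1-\frac{1+a_k/2}{w_{k+1}}\ge1-\frac1{w_k}\ge\Big(\frac{k+s}{k+s+1}\Big)^\beta.\tag{12}$$

Thus $V_n\ge(1+n/s)^{-\beta}$.

We claim that $F_k\ge(1-\beta)V_k$. This holds at $k=n$ because $\theta\ge1-\beta$. Suppose it holds at $k+1$. Then (12) and $(1-\beta)/w_k=\beta a_k$ give

$$(1+a_k)F_k\ge(1-\beta)(1-1/w_k)V_k+a_kV_k=(1-\beta)(1+a_k)V_k,$$

which proves the claim. Hence $\|x_0\|^2\le2w_0\beta\le4s$. Also $F_0\le V_0=1$ and $\|p_0\|^2=a_0\le1/s$.

For $n\le k<N$, continue with $x_{k+1}=x_k-p_n/K$. Take $M_k$ equal to $K$ on $e_n$ and to $K^{-1}$ on the other basis vectors. Since $\eta/K=\theta^2/2$ and $w_n\ge\theta N$,

$$\langle p_n,x_N\rangle=\theta V_n-(N-n)\frac{\theta^2V_n}{2w_n}\ge\frac{\theta V_n}2.$$

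So these points remain positive multiples of $e_n$, and (a) holds for them with $p_k=p_n$. The vector $p_{k-1}-p_k$ equals $\gamma_{k-1}e_{k-1}$ for $1\le k\le n$ and vanishes otherwise. Thus (b) follows from (11) and the choice of $M_n$.

Finally,

$$F(x_N)\ge\frac\theta2\Big(\frac{2\theta N}s\Big)^{-\beta}\ge\frac{\theta^{1-\beta}}4\Big(\frac Ns\Big)^{-\beta},$$

and $\theta^{1-\beta}\ge\theta^{\theta^2}\ge e^{-1/(2e)}>4/5$. ∎

### B.3. Proof of Theorem 3

For the upper bound, put $t_0=R^2/\Delta$ and $w(t)=(t+t_0)/\beta$. Then $\eta/w=(1-\beta)/(t+t_0)$, and (10) gives

$$\mathcal E(t)\le R^2\Big(\frac1\beta+\frac12\Big)\Big(1+\frac t{t_0}\Big)^{1-\beta}.$$

Dividing by $w(t)$ yields $F(X(t))\le(1+\beta/2)\,\Delta\,(1+t/t_0)^{-\beta}$.

For the lower bound, put $\tau=T\Delta/R^2$. Apply Lemma 14 with $s=1$ and $N=\lceil4\tau\rceil$. Let $X$ be the solution given by Lemma 12 with $h_k=1$, continued with $M=I$ after time $N$. Rescale by

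$$\tilde F(x)=\Delta F(2x/R),\qquad\tilde X(t)=\tfrac R2X(4\Delta t/R^2).$$

This pair is admissible in Definition 2, and

$$\tilde F(\tilde X(T))\ge\Delta F(x_N)\ge\frac\Delta5(2+4\tau)^{-\beta}\ge\frac\Delta{20}(1+\tau)^{-\beta}.\qquad∎$$

### B.4. Verification of Example 4

Let $p$ be the indicator of $(0,s^{-1-\beta})$, the set on which $X(t)$ is positive. Then $p\in\partial F(X(t))$, and differentiation gives

$$v:=-\dot X=p-\frac{1-\beta}sX.$$

Under the substitution $y=s^{-1-\beta}z$, we have $X=\frac s\beta(z^{-b}-1)_+$ with $b=\beta/(1+\beta)$. Moreover,

$$\int_0^1(z^{-b}-1)\,dz=\beta,\qquad\int_0^1(z^{-b}-1)^2\,dz=\frac{2\beta^2}{1-\beta}.$$

These give the stated formulas for $F(X)$ and $\|X\|^2$. It follows that

$$\langle v,p\rangle=\beta s^{-1-\beta},\qquad\|v-p\|^2=2(1-\beta)s^{-1-\beta},$$

so (9) holds with equality. The vectors $v$ and $p$ are linearly independent and continuous in $t$. Hence the operator built in Lemma 11 is continuous in $t$. ∎

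### B.5. Proof of Theorem 5

Since $\kappa(\cdot)$ is bounded, $\eta(t)\asymp(\kappa(t)-1)^2$.

Suppose the integral converges. Take $w(0)=1$ in (10), so that $w(t)\ge1+t$ and $\mathcal E(0)\le1$. Then

$$tF(X(t))\le\mathcal E(t)\le\exp\int_0^\infty\frac{\eta(s)}{1+s}\,ds<\infty.$$

Suppose the integral diverges. Then $\kappa(t)>1$ for all $t$. Apply Lemma 13 with $\kappa_k=\kappa(k+1)$ and $w_0=1$. Lemma 12 gives an admissible solution on $[0,n]$ with $F_0+\frac12\|x_0\|^2=1$.

Since $w_k\le(k+1)(1+\eta_0)$ and $\eta(\cdot)$ is nonincreasing, we have $\sum_ka_k=\infty$. Also $w_{k+1}V_{k+1}\ge(1+a_k/2)w_kV_k$. Hence $w_nV_n\to\infty$.

After time $n$, use $M=I$. Then $F(X(n+s))=F_n-s\|p_n\|^2$ until this value reaches zero. At $t=n+F_n/(2\|p_n\|^2)$,

$$tF(X(t))\ge\frac{F_n^2}{4\|p_n\|^2}=\frac{\|x_n\|^2}4=\frac{w_nV_n}{2\sqrt{\kappa_n}}.$$

The right side is unbounded in $n$. ∎

## C. Proofs of the Theorems Related to Linearized ADMM

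### C.1. Proof of Theorem 7

Put $H=(M_{\alpha_-}M_{\alpha_+})^{1/2}$ and use the coordinates $H^{1/2}x$. On the spectral component of $A^\top A$ at $\sigma^2$, the metrics $M_{\alpha_-}$ and $M_{\alpha_+}$ become $y(\sigma)$ and $1/y(\sigma)$. Write $\underline y=y(\underline\sigma)\ge1$ and $\overline y=y(\overline\sigma)=\kappa\underline y$.

**Proof of (i).** The matrix $M_{\alpha(t)}$ is a convex combination of $M_{\alpha_-}$ and $M_{\alpha_+}$. So in the new coordinates its spectrum lies in

$$\{\mu y+(1-\mu)/y:\ \underline y\le y\le\overline y\}$$

for some $\mu=\mu(t)\in[0,1]$. Any two numbers in this set have ratio at most $\kappa$.

Let $m(t)\in[1/\overline y,\overline y]$ be the geometric mean of its extreme elements. The metric divided by $m(t)$ belongs to $\mathcal M_\kappa$. Now apply the upper bound of Theorem 3 in the time variable $\int_0^tds/m(s)$, which is at least $t/\overline y$.

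**Proof of (ii).** Work in $\ell^2(\mathbb Z)$ with the shift $Ue_i=e_{i+1}$. Let $A$ equal $\underline\sigma$ on even coordinates and $\overline\sigma$ on odd ones. Let $D_k$ be diagonal, with entry $1$ at $i\equiv k\pmod2$ and entry $\kappa$ elsewhere. In the new coordinates, the two metrics are $\underline yD_0$ and $D_1/\overline y$.

We construct a self-similar polygon whose $k$th edge follows the metric $D_k$.

*Step 1: parameters.* Set

$$\epsilon=\frac{\kappa-1}{\kappa+1},\qquad\delta=\frac\epsilon{36},\qquad\omega=1-\delta,\qquad r=\frac1{1+\delta\epsilon},\qquad\zeta=\frac1{1+K},$$

$$\Lambda=\frac{\kappa+r\omega^2}{\omega(\kappa+r)},\qquad b=\Lambda-\omega,\qquad\lambda=\Lambda\sqrt r.$$

Direct computation gives

$$\kappa(1-\Lambda\omega)=r\omega b,\qquad\Lambda-1=\frac{\delta(\kappa-r\omega)}{\omega(\kappa+r)}.$$

Consequently,

$$1+\delta\epsilon\le\Lambda\le\frac1\omega,\qquad0<b\le\frac{2\delta}\omega,\qquad\lambda^2\ge1+\frac{\epsilon^2}{36}.\tag{13}$$

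*Step 2: vertices.* Define

$$\phi(i)=\begin{cases}0,&i<0,\\ \phi_0:=(1-\zeta)/\Lambda,&i=0,\\ 1,&i>0\text{ odd},\\ \omega,&i>0\text{ even}.\end{cases}$$

Note that $0<\phi_0<1$ and that $\phi(i+1)\ge\omega\phi(i)$ for every $i$. For $k\in\mathbb Z$, let

$$\xi_k(i)=\Lambda^kr^{i/2}\phi(i-k),\qquad\text{so that }\ \xi_k=\lambda^kU^k\xi_0.$$

Put $\pi=D_0(\xi_0-\xi_1)$. Its entries are $r^{i/2}\psi(i)$, where $\psi(i)=0$ for $i<0$ and

$$\psi(0)=\phi_0,\qquad\psi(1)=\kappa\zeta,\qquad\psi(i)=\begin{cases}-b,&i\ge2\text{ even},\\ r\omega b,&i\ge3\text{ odd}.\end{cases}$$

Pairing the indices $(3,4),(5,6),\dots$ gives $\langle\pi,\xi_n\rangle=\Lambda^nS(n)$, where

$$\begin{aligned}
S(n)={}&\phi_0\phi(-n)+r\kappa\zeta\,\phi(1-n)-r^2b\,\phi(2-n)\\
&-b\sum_{i=3,5,\dots}r^{i+1}\big[\phi(i+1-n)-\omega\phi(i-n)\big].
\end{aligned}$$

Every bracket is nonnegative. With $B=r\kappa\zeta-r^2b\omega$, we obtain

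$$\begin{aligned}
S(n)&\le0\quad(n\ge2),\qquad S(n)\le\phi_0+B\quad(n<0),\qquad S(0)=\phi_0^2+B,\\
S(1)&=r\kappa\zeta\phi_0-r^2b-\frac{r^4b(1-\omega^2)}{1-r^2}\le\phi_0B.
\end{aligned}\tag{14}$$

*Step 3: the decrease along one edge.* We have $r^2/(1-r^2)\le1/(2\delta\epsilon)$ and $1-\omega^2\le2\delta$. So the two terms subtracted in $S(1)$ total at most $2rb/\epsilon$. By (13),

$$\frac{2\Lambda b}\epsilon\le\frac1{9\omega^2}\le\frac18\le\frac{(1-\zeta)^2}2.$$

We also have $\kappa\zeta(1-\zeta)=K(1-\zeta)^2$, $\kappa\zeta=(K+1)(1-\zeta)^2$ and $\phi_0^2/r=(1-\zeta)^2/\lambda^2$. Therefore

$$\Lambda S(1)\ge r\big(K-\tfrac12\big)(1-\zeta)^2>0,\qquad S(0)\le r(K+2)(1-\zeta)^2.$$

By (14), $B$ and $S(0)$ are positive. Hence $q:=\Lambda S(1)/S(0)$ satisfies

$$\frac{K-1/2}{K+2}\le q\le\Lambda\phi_0<1.\tag{15}$$

*Step 4: the objective.* We claim that

$$\langle\pi,\xi_n\rangle\le q^nS(0)\quad\text{for all }n\in\mathbb Z,\qquad\text{with equality for }n=0,1.\tag{16}$$

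For $n\ge0$, this follows from (14) and the definition of $q$. For $n<0$, (14) and (15) give

$$S(n)\le\phi_0+B\le S(0)/\phi_0\le S(0)(\Lambda/q)^{|n|},$$

which is (16).

Define

$$p_k=\frac{(q/\lambda)^k}{S(0)}U^k\pi,\qquad F(x)=\max\Big\{0,\ \sup_{k\ge0}\langle p_k,x\rangle\Big\}.$$

This function is convex and Lipschitz, and it is minimized at $0$. By (16), $\langle p_k,\xi_j\rangle\le q^j$, with equality for $j=k,k+1$. Thus, for $k\ge0$,

$$F(\xi_k)=q^k,\qquad p_k\in\partial F(\xi_k)\cap\partial F(\xi_{k+1}),\qquad D_k(\xi_k-\xi_{k+1})=S(0)(\lambda^2/q)^kp_k.$$

Use $\alpha_-$ in even phases and $\alpha_+$ in odd phases. Let phase $k$ last

$$h_k=m_kS(0)(\lambda^2/q)^k,$$

where $m_k=\underline y$ for even $k$ and $m_k=1/\overline y$ for odd $k$. By Lemma 12, the polygon through $\xi_0,\xi_1,\dots$ is the solution.

*Step 5: the exponent.* The vertex $\xi_k$ is reached at time $t_k=\sum_{j<k}h_j$, and $1+t_k\asymp(\lambda^2/q)^k$. Hence

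$$F(X(t))\asymp(1+t)^{-1/(1+\eta')},\qquad\eta'=\frac{\log\lambda^2}{\log(1/q)}.$$

By (13), $\log\lambda^2\ge\epsilon^2/37$. For $a'\ge a>0$ we have $\log(a'/a)\le(a'-a)/\sqrt{aa'}$, so (15) gives $\log(1/q)\le5/(2K)$. Finally, $\epsilon\ge(K-1)/K$ gives $K\epsilon^2\ge2\eta$. Therefore

$$\eta'\ge\frac{2K\epsilon^2}{185}\ge\frac{4\eta}{185}\ge\frac\eta{50}.$$

Since $\|\xi_k\|=\lambda^k\|\xi_0\|$ and $\lambda>1$, the solution is unbounded.

**Proof of (iii).** Choose $n=O(\log T)$ with $t_n\ge T$. Let $E$ be the span of the even parts and the odd parts of $\xi_0,\dots,\xi_n$. Then $\dim E\le2n+2$. The space $E$ is invariant under $A$, $H$, $D_0$ and $D_1$, so it contains $p_0,\dots,p_{n-1}$. On $E$, the polyhedral function

$$\max\{0,\langle p_0,x\rangle,\dots,\langle p_{n-1},x\rangle\}$$

has the same values and the required subgradients along the first $n$ edges. ∎

### C.2. Proof of Theorem 8

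Put $Q=cI-A^\top A\succ0$. When $g=0$ and $u_0=0$, all multipliers vanish, and one step of (2) reads

$$\rho\big[Q(x-x^+)+A^\top(z-Ax^+)\big]\in\partial f(x^+),\qquad z^+=z-\alpha(z-Ax^+).\tag{17}$$

As in the contraction analysis of Fang et al. (2015), we use a norm adapted to $\alpha$:

$$\|(x,z)\|_\alpha^2=\langle Qx,x\rangle+\|z\|^2/\alpha.$$

For any vectors related by the second equation in (17),

$$\big\langle Q(x-x^+)+A^\top(z-Ax^+),\,x^+\big\rangle\le\tfrac12\|(x,z)\|_\alpha^2-\tfrac12\|(x^+,z^+)\|_\alpha^2.\tag{18}$$

Indeed, the right side exceeds the left by

$$\tfrac12\langle Q(x-x^+),x-x^+\rangle+\big(1-\tfrac\alpha2\big)\|z-Ax^+\|^2.$$

**Proof of (i).** Along a run, the left side of (18) is at least $F(x^+)/\rho$. Sum over $N$ steps and use $\|(x_0,Ax_0)\|_\alpha^2=\langle M_\alpha x_0,x_0\rangle$.

**Proof of (ii).** Apply (18) to the difference of two runs. By monotonicity of $\partial f$, each step is nonexpansive in $\|\cdot\|_\alpha$. A switch of $\alpha$ changes this norm by a factor of at most $\chi=\sqrt{\alpha_+/\alpha_-}$.

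Let $f$ be the $n$-phase function from Theorem 7(iii), written in the original coordinates, and let $X$ be its solution. The Lipschitz constant of $f$ is bounded independently of $n$. The norm of $x_0=X(0)$ does not depend on $n$, and $f(x_0)=1$. In phase $k$, the velocity of $X$ is a constant $-v_k$ with $\|v_k\|\le C(q/\lambda)^k$.

If $\alpha$ is the parameter of phase $k$, substitution shows that

$$x^{(j)}=X(t_k+j/\rho),\qquad z^{(j)}=Ax^{(j)}+\frac{1-\alpha}{\alpha\rho}Av_k\qquad(0\le j\le\lfloor\rho h_k\rfloor)$$

is an exact run of (17). Call it the $k$th reference run. Its first state is within $C\|v_k\|/\rho$ of $(X(t_k),AX(t_k))$. Its last state is within $C\|v_k\|/\rho$ of $(X(t_{k+1}),AX(t_{k+1}))$.

Now run (2) from $(x_0,Ax_0)$, performing $\lfloor\rho h_k\rfloor$ steps in phase $k$. Within a phase, the distance to the reference run does not increase. The mismatches at the starts of the phases total at most $C\sum_k\|v_k\|/\rho\le C/\rho$, and each is amplified by at most $\chi^n$. So every iterate in these $n$ phases is within $C\chi^n/\rho$ of some $X(t)$ with $t\le t_n$. Hence

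$$f(x_j)\ge q^n-C\chi^n/\rho.\tag{19}$$

Given $N$, let $n$ be the largest integer with $C_*(\chi\lambda^2/q^2)^n\le N$, and put $\rho=(N+n)/t_n$. The phases then contain at least $\rho t_n-n=N$ steps.

Since $t_n\asymp(\lambda^2/q)^n$, we have $\rho\ge C^{-1}C_*(\chi/q)^n$. For a sufficiently large constant $C_*$, the right side of (19) is therefore at least $q^n/2$. For large $N$ we conclude that

$$\frac N\rho\min_{j\le N}f(x_j)\ge\frac{t_nq^n}4\asymp\lambda^{2n}\asymp N^\gamma,\qquad\gamma=\frac{\log\lambda^2}{\log(\chi\lambda^2/q^2)}>0.$$

Finally, $n=O(\log N)$, and $f(x_0)\le\rho\|x_0\|^2$ for large $N$ because $\rho\to\infty$. ∎

## D. Proofs of the Results Related to Gradient Descent

### D.1. Proof of Theorem 9

Scale $F$ so that $L=1/K$. The condition on the preconditioners becomes $P_k\in\mathcal M_\kappa$.

**Lower bound.** Apply Lemma 14 with $s=K$. Let $\widehat F$ be the Moreau–Yosida approximation of the resulting norm $F$, with parameter $K$. It is a separable Huber function, it is $L$-smooth, and its minimum is $\widehat F(0)=0$.

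Put $y_k=x_k+Kp_{k-1}$. Since $p_{k-1}\in\partial F(x_k)$, the proximal point of $y_k$ is $x_k$. Thus $\nabla\widehat F(y_k)=p_{k-1}$ and $\widehat F(y_k)\ge F(x_k)$. By Lemma 14(a,b),

$$M_k^{-1}p_{k-1}=x_k-x_{k+1}+K(p_{k-1}-p_k)=y_k-y_{k+1}.$$

So $(y_k)$ is a run of (8) with $P_k=M_k^{-1}$. By Lemma 14(c), $\|y_0\|\le R:=3\sqrt K$, so $LR^2=9$. Hence

$$\widehat F(y_N)\ge\frac15(1+N)^{-\beta}=\frac{LR^2}{45}(N+1)^{-\beta}.$$

Other values of $R$ follow by scaling.

**Upper bound.** Write $F_k=F(x_k)$, $p_k=\nabla F(x_k)$, $v_k=P_kp_k$ and $d_k=p_{k+1}-p_k$. An $L$-smooth convex function satisfies

$$F(x)\ge F(x')+\langle\nabla F(x'),x-x'\rangle+\frac1{2L}\|\nabla F(x)-\nabla F(x')\|^2$$

(Nesterov, 2004, Theorem 2.1.5). In particular,

$$F_k-F_{k+1}\ge\langle p_{k+1},v_k\rangle+\tfrac K2\|d_k\|^2,\qquad\langle p_k,x_k\rangle\ge F_k+\tfrac K2\|p_k\|^2.\tag{20}$$

Note that $K\ge1+2\eta$. Define

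$$\Phi_k=F_k+\tfrac12\|p_k\|^2,\qquad y_k=x_k-(1+\eta)p_k,\qquad r_k=v_k-p_k+\eta d_k.$$

The first inequality in (20), together with (9), gives

$$\Phi_k-\Phi_{k+1}\ge\langle p_k,v_k\rangle+\langle d_k,v_k-p_k\rangle+\frac{K-1}2\|d_k\|^2\ge\frac{\|r_k\|^2}{2\eta}.\tag{21}$$

Since $y_k-r_k=y_{k+1}+p_{k+1}$, the second inequality in (20) gives

$$\|y_k-r_k\|^2\ge\|y_{k+1}\|^2+2F_{k+1}.\tag{22}$$

Let $w_k=(k+1)/\beta$, so that $w_k+\eta=w_{k+1}-1$, and put $V_k=\Phi_k+\|y_k\|^2/(2w_k)$. By Cauchy–Schwarz,

$$\frac{\|y_k\|^2}{w_k}+\frac{\|r_k\|^2}\eta\ge\frac{\|y_k-r_k\|^2}{w_k+\eta}.$$

Combining this with (21) and (22) yields $(w_{k+1}-1)V_k\ge w_{k+1}V_{k+1}-\frac12\|p_{k+1}\|^2$. Equivalently,

$$V_{k+1}\le\Big(1-\frac\beta{k+2}\Big)V_k+\frac{\beta\,\|p_{k+1}\|^2}{2(k+2)}.$$

Multiply by $(k+3)^\beta$ and use $(1+a)^\beta(1-\beta a)\le1$ with $a=1/(k+2)$. Summing over $k$ gives

$$(N+2)^\beta V_N\le2V_0+\tfrac34\beta\sum_{k\ge0}\|p_k\|^2.\tag{23}$$

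It remains to bound the right side. Smoothness gives $F_k-F_{k+1}\ge\frac12\langle p_k,v_k\rangle\ge\|p_k\|^2/(2K)$, so $\sum_k\|p_k\|^2\le2KF_0\le R^2$. Next, (20) and $1+\eta\le K$ give $\|y_0\|\le R$. Since $L\le1$ and $\beta\le2L$,

$$V_0\le\tfrac12(L+L^2+\beta)R^2\le2LR^2.$$

Hence (23) gives $F_N\le V_N\le\frac{11}2LR^2(N+2)^{-\beta}$. ∎

### D.2. Proof of Corollary 10

By the reflection argument in Lemma 11, $\|\tilde p-p\|\le\epsilon\|p\|$ holds exactly when $\tilde p=(I+E)p$ for a symmetric $E$ with $\|E\|\le\epsilon$. The admissible runs are therefore those of Theorem 9 with $\kappa=(1+\epsilon)/(1-\epsilon)$. For this value, $\beta=\sqrt{1-\epsilon^2}$. ∎
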